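# A Lower Bound for Two-Variable Integer Programming with Rounding and Precomputation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eisenbrand and Laue solve a two-variable integer program with $m$ constraints and $\varphi$-bit coefficients in $O(m+\varphi)$ arithmetic operations. We prove an unconditional lower bound for computation trees with exact arithmetic, arbitrary precomputed constants and $S$-way branching, which may also round $F$ numbers of magnitude $2^{O(\varphi)}$. Such a tree needs $\varphi/(2^{2^{O(F+1)}}\log S)$ steps to decide whether a triangle contains an integer point, even if it is randomized. Hence $O(m+\varphi)$ is optimal for binary branching and constant $F$. With tables of polynomial size, a running time of $O(m+\varphi^{1-\varepsilon})$ requires $\Omega(\log\log\varphi)$ roundings.

## 1 Introduction

An integer program in one variable is solved by scanning the constraints and rounding the two ends of the feasible interval. With a second variable, the problem includes the computation of greatest common divisors and modular inverses. Eisenbrand and Laue [6], improving on Eisenbrand and Rote [7], showed that $O(m+\varphi)$ operations on numbers of size $O(\varphi)$ suffice. They note that this is optimal provided that a gcd costs $\Omega(\varphi)$ operations.

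The obstacle to proving such a bound is the floor function. One rounding of a long number can reveal $\varphi$ bits, and it destroys the degree arguments that work for $+,-,\times,/$. Euclid's algorithm makes little use of this power, since its quotients have $O(\varphi)$ bits altogether and can be found by comparisons. It is natural to ask whether a few long roundings, together with well-chosen constants or tables, could replace most of its steps.

In this paper we show that they cannot. Suppose that an algorithm decides integer feasibility of triangles in $T$ steps, branches in at most $S$ ways per step, and rounds at most $F$ numbers, each of magnitude $2^{O(\varphi)}$. Then

$$T\log S\;\geqslant\;\varphi\,/\,2^{2^{O(F+1)}}. \tag{1}$$

A look-up in a table of size $S$ counts as a branching step. So does an integer division whose quotient or divisor has at most $\log S$ bits, and neither is charged to $F$. Below the bound (1), an algorithm is hardly better than a coin toss on an explicit family of triangles. For deterministic algorithms, (1) also holds for testing coprimality.

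### Related Work

Without the floor function, degree arguments give $\Omega(\varphi)$ already for one variable; see Yao [18], and Bshouty [2] for machines with tables. With unrestricted rounding, Mansour, Schieber and Tiwari [15] and van den Dries and Moschovakis [5] proved worst-case bounds for coprimality, for machines that start from the constants 0 and 1. If multiplication is excluded as well, the bound rises to $\Omega(\log\varphi)$ [4]. The following table compares the results that allow multiplication.

| Source | Roundings | Magnitude rounded | Precomputation | Lower bound |
|---|---|---|---|---|
| Degree arguments | none | – | constants | $\Omega(\varphi)$ |
| [15] | any number | any | none | $\Omega(\log\log\varphi)$ |
| [5] | any number | any | none | $\Omega(\sqrt{\log\varphi})$ |
| This paper | $O(1)$ | $2^{O(\varphi)}$ | constants, tables | $\Omega(\varphi/\log S)$ |
| This paper | any number | $2^{O(\varphi)}$ | constants, tables | $\Omega(\log\log(\varphi/\log S))$ |

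To our knowledge, no linear bound was known once long roundings of arbitrary computed values are allowed. We also know of no earlier superconstant bound for these problems that allows multiplication, general integer division and precomputed $O(\varphi)$-bit constants together.

Some restrictions are unavoidable. If numbers of any magnitude may be precomputed and rounded, every function on a finite domain takes constant time [14, Corollary 6]. We exclude this by the size condition that the algorithm of [6] already satisfies. Furthermore, Bshouty [1] (see [14, Example 1]) computes a gcd in $O(\varphi/\log\varphi)$ steps with integer division and indirect addressing. We do not claim a linear bound for unlimited roundings, and for that case without precomputation the worst-case bound of [5] is larger than ours. Our model has no bitwise operations on long words.

It is enough to treat the decision version of integer programming.

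**Problem 1.** Given $A\in\mathbb Z^{m\times2}$ and $b\in\mathbb Z^m$ with entries of at most $\varphi$ bits, decide whether $Ax\leqslant b$ has a solution $x\in\mathbb Z^2$.

The idea of the proof is to cover a one-parameter family of inputs, almost uniformly, by long arithmetic progressions on which the algorithm follows a single path. Progressions have been used against integer division before, in particular for division by constants [12,13]. In our setting, the arithmetic between two roundings can build rational functions of exponential degree. However, a number that is about to be rounded has bounded magnitude, so locally it is close to a polynomial of low degree. Vinogradov's method then gives subprogressions on which its floor is exactly a polynomial. Ordinary steps therefore reduce the logarithm of the progression length only additively, and only roundings reduce it by a factor. On the other hand, feasibility oscillates along almost all long progressions.

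## 2 Preliminaries

Logarithms are to base 2. We write $e(x)=e^{2\pi ix}$ and $[X]=\{0,\dots,X-1\}$, and $\|x\|$ is the distance from $x$ to the nearest integer.

### 2.1 Computation Trees

Let $S\geqslant2$. An *$(S,W)$-tree* operates on real *values*, which initially are the input numbers. Its leaves carry the answers, and it has five kinds of inner nodes.

- A *constant node* creates an arbitrary real constant.
- An *arithmetic node* applies $+,-,\times$ or $/$ to two earlier values.
- A *branch node* has a fixed partition of $\mathbb R$ into at most $S$ intervals. It selects a child according to the interval that contains an earlier value.
- A *residue node* has a fixed positive integer $c\leqslant S$. It selects a child according to the residue of an earlier value modulo $c$.
- A *rounding node* creates $\lfloor x\rfloor$ from an earlier value $x$.

The tree is *valid* on a set of inputs if, on these inputs, it never divides by zero, the arguments of residue nodes are integers, and the arguments of residue and rounding nodes have absolute value at most $2^W$. Nothing is assumed about the size or precision of other values.

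Throughout, $T\geqslant1$ bounds the number of inner nodes on a path, and $F$ bounds the number of rounding nodes on a path. A *randomized tree* is a probability distribution on valid trees with the same parameters.

A tree may depend on $m$ and $\varphi$, so precomputation is free. A memory access whose address is determined by the path so far needs no node. A data-dependent access to one of $S$ cells is a branch node, and so is a rounding whose result lies among $S$ given consecutive integers.

The algorithm of [6] rounds in a constant number of runs of the Euclidean algorithm and in a constant number of other places. The results have $O(\varphi)$ bits in total. Finding them by doubling and bisection gives a tree with $S=2$, $F=0$ and $T=O(m+\varphi)$.

### 2.2 Covers

A *progression* is a finite arithmetic progression of integers. A *cover* of a finite set $P$ with *error* $\eta$ is a family of progressions $R\subseteq P$ with weights $\omega(R)>0$ such that

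$$\sum_{a\in P}\Bigl|1-\sum_{R\ni a}\omega(R)\Bigr|\leqslant\eta|P|.$$

For example, a partition into progressions of all but $\eta|P|$ points is such a cover. Every cover satisfies $\sum_R\omega(R)|R|\leqslant(1+\eta)|P|$. If each member has in turn a cover with error $\eta'$, then multiplying the weights gives a cover of $P$ with error $(1+\eta)(1+\eta')-1$.

### 2.3 Weyl Sums

Let $J_{s,D}(N)$ count the solutions in $\{1,\dots,N\}$ of the system $\sum_{i=1}^s y_i^j=\sum_{i=1}^s z_i^j$, $1\leqslant j\leqslant D$. Our degrees may grow with $\varphi$, so we need Vinogradov's mean value theorem with explicit constants.

**Theorem 1 (Hua [10], as stated in [17, Section 1]).** *If $s\geqslant D(D+1)/4+lD$ and $N\geqslant2$, then*

$$J_{s,D}(N)\leqslant(7s)^{4sl}(\log N)^{2l}N^{2s-D(D+1)/2+\delta},\qquad \delta=\tfrac12D(D+1)(1-1/D)^l.$$

The next lemma follows by Vinogradov's bilinear argument, see [11, Section 8.5]. We include the proof to exhibit the dependence on $D$.

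**Lemma 1.** *There is an absolute constant $c_1$ with the following property. Let $D\geqslant20$, $\sigma=D^{-2}$ and $\log X\geqslant D^{c_1}$. Let $f$ be a real polynomial of degree $k$, $1\leqslant k\leqslant D$, whose leading coefficient $\alpha$ satisfies $\|q\alpha\|>X^{\sigma-k}$ for all integers $1\leqslant q\leqslant X^\sigma$. Then every interval $I$ of at most $X$ integers satisfies*

$$\Bigl|\sum_{x\in I}e(f(x))\Bigr|\leqslant X^{1-D^{-10}}.$$

*Proof.* Put $N=\lfloor X^{1/2-\sigma/(8D)}\rfloor$, $l=D^2$, $s=2D^3$ and $J=J_{s,D}(N)$. In Theorem 1 we then have $\delta\leqslant D^2e^{-D}\leqslant\sigma/8$.

Replacing $x$ by $x+yz$ and averaging over $1\leqslant y,z\leqslant N$ changes the sum by at most $2N^2$. It therefore suffices to estimate

$$U=\sum_{y,z=1}^N e\Bigl(\sum_{j=1}^D\beta_jy^jz^j\Bigr),$$

where $\beta_k=\alpha$ and the other $\beta_j$ are arbitrary.

Let $r(\lambda)$ count the $s$-tuples from $\{1,\dots,N\}$ with power sums $\lambda_1,\dots,\lambda_D$, where $1\leqslant\lambda_j\leqslant sN^j$. Then $\sum r(\lambda)=N^s$ and $\sum r(\lambda)^2=J$. By Hölder's inequality there are $\theta_y$ of modulus 1 with

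$$|U|^s\leqslant N^{s-1}\sum_\lambda r(\lambda)|V(\lambda)|,\qquad V(\lambda)=\sum_y\theta_y\,e\Bigl(\sum_j\beta_j\lambda_jy^j\Bigr).$$

A second application gives $|U|^{2s^2}\leqslant N^{4s^2-4s}J\sum_\lambda|V(\lambda)|^{2s}$. When $|V(\lambda)|^{2s}$ is expanded, each vector $\mu$ of differences of power sums occurs at most $J$ times. We sum over $\lambda$ and apply Theorem 1 to obtain

$$\Bigl(\frac{|U|}{N^2}\Bigr)^{2s^2}\leqslant(7s)^{8sl}(\log X)^{4l}X^{\sigma/8}\prod_{j=1}^D\Biggl(N^{-2j}\sum_{|\mu|<sN^j}\min\Bigl\{sN^j,\frac1{\|\beta_j\mu\|}\Bigr\}\Biggr). \tag{2}$$

Each factor of the product is at most $2s^2$.

For the factor $j=k$, Dirichlet's theorem gives a reduced fraction $n/q$ with $q\leqslant X^{k-\sigma}$ and $|q\alpha-n|\leqslant X^{\sigma-k}$. By hypothesis, $q>X^\sigma$. Since $|\alpha-n/q|\leqslant q^{-2}$, any $q$ consecutive values of $\mu$ contribute $O(sN^k+q\log 2q)$ to the sum. As $N^{2k}\geqslant4^{-D}X^{k-\sigma/4}$, this factor is

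$$O\bigl(s^2(q^{-1}+N^{-1}+qN^{-2k})\log 2q\bigr)=O\bigl(s^24^DD\,X^{-3\sigma/4}\log X\bigr).$$

Thus (2) is at most $2^{D^{O(1)}}(\log X)^{4D^2+1}X^{-5\sigma/8}$, which is at most $X^{-\sigma/2}$ if $c_1$ is large. The original sum is then at most $X^{1-1/(16D^8)}+2X^{1-1/(4D^3)}\leqslant X^{1-D^{-10}}$. ∎

### 2.4 Inverses Modulo a Prime

Let $p$ be an odd prime, and let $\bar a\in[p]$ be the inverse of $a$ modulo $p$, with $\bar0=0$. Put $\chi(a)=1$ if $0<\bar a<p/2$, put $\chi(a)=-1$ if $\bar a>p/2$, and put $\chi(0)=0$.

We use Weil's bound in the following form [16]. If $b_1,\dots,b_t$ are distinct and $h_1,\dots,h_t$ are nonzero modulo $p$, with $t\geqslant1$, then

$$\Bigl|\sum_{x}e\Bigl(\frac1p\sum_{i=1}^t h_i\,\overline{x+b_i}\Bigr)\Bigr|\leqslant2t\sqrt p, \tag{3}$$

where $x$ runs over the residues other than the $-b_i$.

Call a progression $R$ with $L$ terms *biased* if $|\sum_{a\in R}\chi(a)|>L^{9/10}$. The moment method of Davenport and Erdős [3] shows that biased progressions are rare.

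**Lemma 2.** *Let $p$ be sufficiently large and $(\log p)^{100}\leqslant L\leqslant3p^{1/10}$. The union of the biased $L$-term progressions in $\{1,\dots,p-1\}$ with difference at most $3p^{1/10}$ has at most $p^{9/10}$ elements.*

*Proof.* Fix the difference $d$, and let $r$ be the least integer with $L^r\geqslant\sqrt p$. For $h\not\equiv0$ we have

$$\sum_{a\bmod p}\Bigl|\sum_{v\in[L]}e\bigl(h\,\overline{a+dv}/p\bigr)\Bigr|^{2r}\leqslant r!\,L^rp+6r\sqrt p\,L^{2r}\leqslant7r^r\sqrt p\,L^{2r}.$$

To see this, expand the power. At most $r!\,L^r$ pairs of $r$-tuples are permutations of each other, and each contributes $p$. Every other pair contributes at most $4r\sqrt p$ by (3), plus at most $2r$ from the poles.

We can write $\chi(a)=\sum_{h=1}^{p-1}\xi_h\,e(h\bar a/p)$ with $\sum_h|\xi_h|=O(\log p)$. Minkowski's inequality gives

$$\sum_{a\bmod p}\Bigl|\sum_{v\in[L]}\chi(a+dv)\Bigr|^{2r}\leqslant(\log p)^{5r}\sqrt p\,L^{2r}\leqslant L^{r/20}\sqrt p\,L^{2r}.$$

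Since $L^r\leqslant3p^{0.6}$, at most $L^{r/4}\sqrt p\leqslant2p^{0.65}$ starting points give a biased progression. Multiplying by $L$ and by the number of differences bounds the union by $18p^{0.85}\leqslant p^{0.9}$. ∎

## 3 Rounding a Polynomial

In this section we cover an interval by progressions on which a given real polynomial is close to an integer polynomial. Exact partitions of this kind appear in the work of Gowers [8], with an exponent that decays at least exponentially in the degree. We need polynomial dependence on the degree, and obtain it by allowing weights. The first half of the proof removes nearly rational coefficients, as in the factorization arguments of Green and Tao [9].

**Lemma 3.** *There is an absolute constant $c_2$ with the following property. Let $X,L,D$ be integers with $L\geqslant D\geqslant20$ and $X\geqslant L^{D^{c_2}}$, and let $f$ be a real polynomial of degree at most $D$. Then $[X]$ has a cover with error $1/L$ by progressions $\{u+dv\mid v\in[L]\}$, for each of which some $\Pi\in\mathbb Z[v]$ of degree at most $D$ satisfies*

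$$|f(u+dv)-\Pi(v)|\leqslant1\qquad\text{for all }v\in[L].$$

*Proof.* Let $c_2=\max\{c_1+1,13\}$ and $\sigma=D^{-2}$.

*Removing nearly rational coefficients.* We maintain a partition of $[X]$ into progressions. On each part, parametrized by $v\in[Y]$, we keep a decomposition $f=\Pi+g+\rho$. Here $\Pi\in\mathbb Z[v]$ and $g\in\mathbb R[v]$ have degree at most $D$, and $\rho$ is an error term. Initially $g=f$.

Suppose that $g$ has degree $k\geqslant1$ and leading coefficient $\alpha$, and that $|q\alpha-n|\leqslant Y^{2\sigma-k}$ for some integers $n$ and $1\leqslant q\leqslant Y^{2\sigma}$. Split $[Y]$ into progressions of difference $q$ and of lengths between $Y^{1-5\sigma}$ and $3Y^{1-5\sigma}$. In the parameter of a new part, the leading term of $g$ is

$$nq^{k-1}v^k+(q\alpha-n)q^{k-1}v^k.$$

We move the first summand to $\Pi$ and the second to $\rho$. The second has absolute value at most $Y^{2\sigma}(3Y^{-3\sigma})^k\leqslant3Y^{-\sigma}$.

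This step lowers the degree of $g$, so it happens at most $D$ times in succession. All lengths thus remain at least $X^{(1-5\sigma)^D}\geqslant X^{1/2}$, and $|\rho|\leqslant3DX^{-\sigma/2}\leqslant1/4$.

It remains to cover each final part $[Y]$, with error $1/L$, by $L$-term progressions on which $g$ is within $3/4$ of an integer polynomial of degree at most $D$. If $g$ is constant, consecutive blocks of length $L$ will do. Otherwise

$$\|q\alpha\|>Y^{2\sigma-k}\qquad\text{for }1\leqslant q\leqslant Y^{2\sigma}. \tag{4}$$

*The weights.* Write $g(u+x)=g(u)+\sum_{j=1}^kg_j(u)x^j$. The polynomial $g_j$ has degree $k-j$ and leading coefficient $\binom kj\alpha$. Put $\epsilon=L^{-2D}$, $Q=\lfloor Y/L^3\rfloor$ and

$$\beta(u,d)=\bigl(g_j(u)d^j\bigr)_{j=1}^k,\qquad \psi(\beta)=\prod_{j=1}^k\frac1\epsilon\max\Bigl\{0,\,1-\frac{\|\beta_j\|}\epsilon\Bigr\}.$$

For $u\in\mathbb Z$ and $1\leqslant d\leqslant Q$, give the progression $\{u+dv\mid v\in[L]\}$ the weight $\psi(\beta(u,d))/(QL)$. If this weight is positive, round each coefficient of $v\mapsto g(u+dv)$ to a nearest integer. The values on $[L]$ change by at most $1/2+D\epsilon L^D\leqslant3/4$, as required.

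The total weight through a point $w$ is

$$c(w)=\frac1{QL}\sum_{v\in[L]}\sum_{d=1}^Q\psi(\beta(w-dv,d)).$$

We show that it is close to 1 on average.

*Uniformity.* Each factor of $\psi$ has the Fourier coefficients $(\sin(\pi h\epsilon)/(\pi h\epsilon))^2$. Hence the Fourier coefficients of $\psi$ are nonnegative, the constant one is 1, and their sum is $\epsilon^{-k}\leqslant L^{2D^2}$. Let $H=L^{3D^2}$. The coefficients with $\max_j|h_j|>H$ sum to at most $k\epsilon^{-k-1}/H\leqslant L^{-2}$.

Fix $v\in[L]$ and a nonzero $h\in\mathbb Z^k$ with all $|h_j|\leqslant H$. Define

$$\Phi(w,d)=\sum_{j=1}^kh_j\,g_j(w-dv)\,d^j,\qquad M=\frac1{YQ}\sum_{w\in[Y]}\Bigl|\sum_{d=1}^Qe(\Phi(w,d))\Bigr|.$$

By the Cauchy–Schwarz inequality,

$$M^2\leqslant\frac1{YQ^2}\sum_{w,d,d'}e\bigl(\Phi(w,d)-\Phi(w,d')\bigr). \tag{5}$$

The integer polynomial $G(t)=\sum_{j=1}^kh_j\binom kjt^{k-j}$ is nonzero and has degree less than $k$. Choose $t\in\{1,\dots,k\}$ with $G(t)\neq0$. Then $|G(t)|\leqslant H(k+1)^k\leqslant Y^\sigma$.

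Substitute $w=w_0+(v+t)d$ in (5). There are at most $2YQ$ pairs $(w_0,d')$, and for each of them $d$ runs through an interval of at most $Y$ integers. As a polynomial in $d$, the term $\Phi(w,d)$ has degree $k$ and leading coefficient $G(t)\alpha$, whereas $\Phi(w,d')$ has smaller degree. By (4), Lemma 1 applies with $Y$ in place of $X$. Since $Y\geqslant L^{D^{13}/2}$, we get

$$M^2\leqslant2Y^{1-D^{-10}}/Q\leqslant4L^{3-D^3/2}\leqslant L^{-8D^2}.$$

Summing over $h$ and averaging over $v$ yields

$$\frac1Y\sum_{w\in[Y]}|c(w)-1|\leqslant L^{2D^2}L^{-4D^2}+L^{-2}\leqslant2L^{-2}.$$

Finally, delete the progressions that have weight zero or leave $[Y]$. This lowers $c(w)$ at no more than $2LQ\leqslant2Y/L^2$ points, and it raises $|c(w)-1|$ by at most 1 at each of them. The total error is at most $4/L^2\leqslant1/L$. ∎

## 4 Following the Computation

We now consider an $(S,W)$-tree with a single integer input $a$, and assume that it is valid on all inputs under discussion. The *degree* of a rational function is the larger of the degrees of its numerator and denominator in lowest terms.

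A progression $P$ is *tame* at a node $\nu$ if two conditions hold. First, all $a\in P$ reach $\nu$. Second, every value created before $\nu$, say by the $t$-th node of the path, is given on $P$ by a real rational function of $a$ that has degree at most $2^tW$ and no pole in $P$.

Every progression is tame at the root, and tameness is inherited by subprogressions. An arithmetic node at most doubles the largest degree, so it preserves tameness. The next lemma carries us past one rounding node.

**Lemma 4.** *There is an absolute integer constant $c_3\geqslant2$ with the following property. Let $K\geqslant3$ and $L$ be integers with $L\geqslant S^T$ and $L\geqslant W\geqslant8K$. Let $P$ be tame at $\nu$, and suppose that $X=|P|$ satisfies*

$$X\geqslant2^{W/K}\qquad\text{and}\qquad X\geqslant L^{K^{c_3}}.$$

*Then $P$ has a cover with error $3/L$ by $L$-term progressions, each of which is tame at a leaf or at the child of a rounding node in the subtree rooted at $\nu$.*

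*Proof.* Put $D=8K\leqslant K^3$, and choose $c_3$ so large that $X\geqslant L^{40D^{c_2}}$. We parametrize $P$ by $u\in[X]$.

*Avoiding zeros and poles.* Consider the part of the tree that can be reached from $\nu$ without passing a rounding node, and carry out its arithmetic formally on rational functions of $u$. A node that divides by the zero function is reached by no input from $P$, so we ignore it and its descendants. For an input that reaches a node, the formal and the actual values agree.

Collect all these functions, including the input and the values created before $\nu$. For each branch node in this part with argument $f$, add the functions $f-\tau$, where $\tau$ runs over the finite endpoints of its intervals. The tree has fewer than $S^T\leqslant L$ inner nodes. We thus have at most $L^2$ functions, each of degree at most $2^TW\leqslant L^2$. Let $Z\subseteq\mathbb C$ consist of the zeros and poles of those that do not vanish identically. Then $|Z|\leqslant2L^4$.

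Cut $[X]$ into blocks of $\lfloor X^{1/4}\rfloor$ consecutive integers. Discard the incomplete last block, and every block whose convex hull is within distance $X^{3/4}$ of $Z$. This removes at most $11L^4X^{3/4}\leqslant X/L$ points. On a remaining block, each of the branch nodes has a constant outcome.

*Taylor approximation.* Let $f$ be the argument of a residue or rounding node in this part of the tree, and suppose that some point $u_0$ of a remaining block reaches that node. By validity, $|f(u_0)|\leqslant2^W$. Factoring $f$ into linear factors shows that all complex $z$ with $|z-u_0|\leqslant X^{1/2}$ satisfy

$$|f(z)|\leqslant(1-X^{-1/4})^{-2L^2}|f(u_0)|\leqslant2^{W+1}.$$

Let $f^*$ be the Taylor polynomial of order $D$ of $f$ at $u_0$. We have $X^{D/8}=X^K\geqslant2^W$. Cauchy's estimates therefore give, on the whole block,

$$|f-f^*|\leqslant2^{W+1}\sum_{j>D}X^{-j/4}\leqslant2^WX^{-D/4}\leqslant X^{-D/8}<2^{-D-1}. \tag{6}$$

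Note that $D$ does not depend on the number of arithmetic steps that produced $f$.

*Residue nodes.* We send each remaining block down the tree and split it into *pieces*. A piece is the intersection of the block with a residue class.

Suppose that a piece arrives at a residue node with argument $f$ and modulus $c$. The values of $f$ along the piece are integers. By (6), their differences of order $D+1$ have absolute value less than 1, and so they vanish. In the parameter $v$ of the piece, the values are therefore $\sum_{j=0}^Dn_j\binom vj$ with integers $n_j$. Modulo $c$, this sequence has period $c\cdot D!$. After splitting according to $v$ modulo $c\cdot D!$, each new piece moves to a single child.

When a piece arrives at a leaf or a rounding node, it is tame there, and its modulus is at most $(S\cdot D!)^T\leqslant L^{D^2}$. Hence it has at least $X^{1/8}$ elements. A piece at a leaf is cut into progressions of $L$ consecutive terms, with error at most $1/L$.

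*The rounding node.* Suppose that a piece arrives at a rounding node with argument $f$. Apply Lemma 3 to $f^*$ on this piece, with $L^5$ in place of $L$. By (6), we obtain a cover with error $L^{-5}$ by progressions of $L^5$ terms on which $|f-\Pi|\leqslant2$. Here $\Pi$ is a polynomial of degree at most $D$ that takes integer values on the progression.

Cut such a progression into $L^4$ runs of $L$ consecutive terms. Discard a run if its convex hull contains a pole of $f-\Pi$ or an isolated zero of $f-\Pi-n$ for some $n\in\{-2,\dots,2\}$. As $f-\Pi$ has degree at most $2L^2$, at most $12L^2$ runs are lost.

On every other run, $\lfloor f-\Pi\rfloor$ is constant. So $\lfloor f\rfloor$ agrees there with a polynomial of degree at most $D\leqslant W$, and the run is tame at the child of the rounding node.

The piece has been covered with error $(1+L^{-5})(1+12L^{-2})-1\leqslant1/L$, since $L\geqslant24$. Together with the discarded blocks, the error is at most $(1+1/L)^2-1\leqslant3/L$. ∎

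Iterating the lemma gives a statement about arbitrary trees with few roundings.

**Theorem 2.** *There are absolute constants $\gamma$ and $W_0$ with the following property. Let $K\geqslant3$ be an integer and $W\geqslant W_0$. Suppose that an $(S,W)$-tree is valid on an interval $I$ of at least $2^{W/K}$ integers and satisfies*

$$T\log S\leqslant W/K^{\gamma^{F+2}}.$$

*Put $L=\bigl\lceil2^{W/K^{\gamma^{F+1}}}\bigr\rceil$. Then $L\geqslant2^{W^{3/4}}$, and $I$ has a cover with error $L^{-1/2}$ by $L$-term progressions, on each of which all inputs reach the same leaf.*

*Proof.* Let $\gamma=c_3+2\geqslant4$, $K_i=K^{\gamma^i}$ and $L_i=\lceil2^{W/K_i}\rceil$, so that $L=L_{F+1}$. From $T\log S\geqslant1$ we get $K_{F+2}\leqslant W$. Hence $K_{F+1}\leqslant W^{1/4}$ and $L\geqslant2^{W^{3/4}}$.

For $0\leqslant i\leqslant F$ and large $W$, we have $L_{i+1}\geqslant S^T$ and $L_{i+1}\geqslant W\geqslant8K_i$. We also have

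$$K_i^{c_3}\log L_{i+1}\leqslant2W/K_i^2\leqslant W/K_i.$$

Starting with $I$ at the root, we can therefore apply Lemma 4 with the parameters $K_i$ and $L_{i+1}$, for $i=0,\dots,F$ in turn, to every member of the current cover. No path has $F+1$ rounding nodes, so all final progressions are tame at leaves. Since $F\leqslant W$, the error is at most $(1+3/L)^{F+1}-1\leqslant L^{-1/2}$. ∎

## 5 The Hard Triangles

For each large $\varphi$, fix a prime $p$ with $2^{\varphi/2-2}<p<2^{\varphi/2-1}$. For $1\leqslant a\leqslant p-1$, let $\Delta_a$ be the triangle

$$x\geqslant0,\qquad ax-py\geqslant1,\qquad(2+pa)x-p^2y\leqslant2p-1.$$

Its coefficients have at most $\varphi$ bits. With $z=ax-py$, the last constraint reads $2x+p(z-1)\leqslant p-1$. The integer points of $\Delta_a$ are thus exactly those with $z=1$ and $0\leqslant x\leqslant(p-1)/2$. It follows that $\Delta_a$ contains an integer point if and only if $\chi(a)=1$, which is the case for exactly half of the values of $a$.

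**Theorem 3.** *There are absolute constants $C$ and $\varphi_0$ such that the following holds for all integers $\varphi\geqslant\varphi_0$ and $\kappa\geqslant1$. Consider an $(S,\kappa\varphi)$-tree with*

$$T\log S\leqslant\varphi\,/\,(2\kappa)^{C^{F+1}}. \tag{7}$$

*(a) If the tree is valid on all triangles $\Delta_a$, then it decides integer feasibility correctly for at most a fraction $\frac12+2^{-\sqrt\varphi}$ of them. The same bound holds for the average success probability of a randomized tree.*

*(b) If the tree is deterministic and valid on all pairs of positive integers below $2^\varphi$, then it does not decide coprimality correctly on all of them.*

*Proof.* Let $C=6\gamma^2$, $W=\kappa\varphi$ and $K=30\kappa$. In both parts we prefix at most 12 constant and arithmetic nodes, which produce the instance from a single input $a$. The new depth is at most $13T$. Since $13K^{\gamma^{F+2}}\leqslant(2\kappa)^{C^{F+1}}$, Theorem 2 applies to every interval of at least $2^{\varphi/30}$ admissible inputs. It gives progressions of length $L\geqslant2^{\varphi^{3/4}}$ and the error $\eta=L^{-1/2}$.

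(a) Partition $\{1,\dots,p-1\}$ into intervals whose lengths lie between $p^{1/10}\geqslant2^{\varphi/30}$ and $3p^{1/10}$. Their covers together form a cover of $\{1,\dots,p-1\}$ with error $\eta$. All its progressions have length and difference at most $3p^{1/10}$, so Lemma 2 applies to them.

Let $o(a)=1$ if the tree answers "feasible", and let $o(a)=-1$ otherwise. This function is constant on every progression $R$ of the cover. Therefore

$$\Bigl|\sum_a\chi(a)o(a)\Bigr|\leqslant\eta(p-1)+\sum_R\omega(R)\Bigl|\sum_{a\in R}\chi(a)\Bigr|.$$

The unbiased progressions contribute at most $L^{-1/10}(1+\eta)(p-1)$. The biased ones lie in a set of at most $p^{9/10}$ points, so they contribute at most $p^{9/10}+\eta(p-1)$. For large $\varphi$ we conclude that

$$\frac1{p-1}\Bigl|\sum_a\chi(a)o(a)\Bigr|\leqslant4L^{-1/10}+2p^{-1/10}\leqslant2^{-\sqrt\varphi}.$$

This proves the claim for one tree, and averaging proves it for randomized trees.

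(b) Let $b$ be the product of the primes up to $y$, where the prime $y$ is as large as possible subject to $b<2^\varphi$. Then $y=O(\varphi)$ and $b\geqslant2^\varphi/(2y)$. Fix the second input to be $b$, and cover $\{1,\dots,b\}$ by Theorem 2.

A fraction of at least $1/y>\eta$ of this interval is coprime to $b$. Hence some progression $R$ of the cover contains a number coprime to $b$. The difference of $R$ is smaller than $b$, so some prime factor $\ell$ of $b$ does not divide it. As $L\geqslant y\geqslant\ell$, the progression also contains a multiple of $\ell$. The tree gives the same answer for these two inputs, so one answer is wrong. ∎

### Consequences

The bound also applies to the term $\varphi$ in the batched shortest vector procedure of [6, Lemma 1], even for one query. Consider the lattice generated by $(2/p,a)$ and $(0,p)$. Its shortest vectors in the $\ell_\infty$-norm are $\pm(2x/p,1)$, where $x\equiv\bar a\pmod p$ and $|x|<p/2$. The product of the two coordinates has the sign $\chi(a)$.

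The dependence on $m$ is elementary. Take the unit square together with $m-4$ further copies of the constraint $x\leqslant1$. Changing the right-hand side of any one copy to $-1$ makes the system infeasible. On the original system, a tree with error probability at most $1/3$ must therefore read each of these numbers with probability at least $1/3$. A node reads at most two numbers, so $T\geqslant(m-4)/6$.

The triangles $\Delta_a$ can be padded to $m$ constraints by repetition. A tree for Problem 1 must thus violate (7). Solving this inequality for $T$ or for $F$, and taking $F=T$ when the roundings are not limited, gives our main result.

**Theorem 4.** *Fix an integer $\kappa\geqslant1$ and let $m\geqslant3$. Suppose that a deterministic or randomized $(S,\kappa\varphi)$-tree is valid on all instances of Problem 1 and solves it with error probability at most $1/3$.*

1. *If $F$ is bounded by a constant, then $T=\Omega(m+\varphi/\log S)$. In particular, for $S=2$ and any constant number of roundings, the bound $O(m+\varphi)$ of Eisenbrand and Laue is optimal.*
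2. *If $T\log S\leqslant\varphi^{1-\varepsilon}$ for a fixed $\varepsilon>0$, then $F=\Omega(\log\log\varphi)$.*
3. *With no limit on $F$, one has $T=\Omega(m+\log\log(\varphi/\log S))$ whenever $\varphi/\log S\geqslant4$. In particular, a running time bounded in terms of $m$ alone requires $S=2^{\Omega(\varphi)}$.*

For fixed $m$, a tree can identify its entire input with $O(1+\varphi/\log S)$ branch nodes. In that case the first bound is tight for every $S$, and so is the threshold $2^{\Omega(\varphi)}$ in the third statement. We do not know whether the doubly exponential dependence on $F$ in (7) is necessary.
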